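\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{scheme}{Scheme}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Convergence Rate of Moment Encoding with Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained least squares in a distributed system whose workers store an erasure-coded second moment of the data and may straggle. Maity, Rawat and Mazumdar proved that $T$ rounds give expected error at most $RB/((1-q_D)\sqrt T)$. Here $R$ bounds the initial distance to a minimizer, $B$ bounds the gradient on the feasible set, and $q_D$ is the probability that a coordinate is still erased after decoding. Under the same hypotheses, and with the same workers, code and decoder, we obtain error $O\big(RB/((1-q_D)T)^{3/2}\big)$ by changing only the master's update. We prove a matching lower bound for every randomized master that uses the decoder's output. In fact, the exponent $3/2$ cannot be improved even without stragglers, by any method based on matrix-vector products, in dimension polynomial in $T$. If the second moment is also known to have norm at most $L$, the optimal error is, up to constants, the smaller of the above rate and $LR^2/((1-q_D)T)^2$.
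\end{abstract}

\section{Introduction}
\label{sec:intro}

Large regression problems are often solved by an iterative method in which a master hands the expensive linear algebra to many workers. A few slow workers, called \emph{stragglers}, can then hold up every iteration. Erasure codes allow the master to proceed without them. Lee et al.~\cite{Lee} encode the data matrix, Tandon et al.~\cite{Tandon} encode partial gradients, and Karakus et al.~\cite{Karakus} solve an encoded version of the problem.

Maity, Rawat and Mazumdar~\cite{MRM} consider the problem
\begin{equation}
\label{eq:problem}
\min_{\theta\in\Theta}\ \Lc(\theta):=\tfrac12\|y-X\theta\|^2
\end{equation}
and encode the second moment $M=X^TX$ with a low-density parity-check (LDPC) code. After $D$ decoding iterations, each coordinate of the gradient is missing with some probability $q_D$. Their master sets the missing coordinates to zero and takes a projected gradient step. Their main theorem bounds the expected error after $T$ rounds by $RB/((1-q_D)\sqrt T)$, given a bound $B$ on the gradient over $\Theta$ and a bound $R$ on the initial distance to a minimizer. We determine the best rate that these hypotheses allow.

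\paragraph{Our contributions.}
We show that, for $(1-q_D)T\ge3$, the optimal dimension-free error is of order
\begin{equation}
\label{eq:headline}
\frac{RB}{((1-q_D)T)^{3/2}}.
\end{equation}
The number of rounds for accuracy $\epsilon$ thus falls from $(RB/\epsilon)^2/(1-q_D)^2$ to order $(RB/\epsilon)^{2/3}/(1-q_D)$.

The upper bound is Theorem~\ref{thm:upper}. Since the gradient is affine, its value at an average of past iterates equals the average of the past gradients. Our master queries such an average, so a coordinate that is decoded once restores the accumulated effect of all its earlier erasures. Between two recoveries the master extrapolates. The extra work is linear in the dimension. The erasure probabilities may differ between coordinates and depend on the past, and only an upper bound on them is used.

The lower bound, in Theorems~\ref{thm:matvec} and~\ref{thm:lower}, is the main technical contribution. We first show that $T$ exact products with $M$ leave error $\Omega(RB/T^{3/2})$. The algorithm may be randomized, may know $\Theta$ completely, and may query outside $\Theta$. We then deduce that \eqref{eq:headline} is optimal, for every fixed code and decoder, among masters that use the decoded coordinates. Both bounds extend to the case where $\|M\|\le L$ is also given. The rate is then the minimum of \eqref{eq:headline} and $LR^2/((1-q_D)T)^2$.

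\paragraph{Comparison with other relevant works.}
A partially decoded gradient is a random set of partial derivatives. For this oracle and non-separable constraints, the closest methods are SEGA~\cite{SEGA} and the accelerated method ASVRCD~\cite{ASVRCD}. They reweight by known sampling probabilities and converge linearly on smooth, strongly convex problems. ASVRCD also takes occasional full gradients. Our $LR^2/((1-q_D)T)^2$ bound is the convex counterpart of its rate, under a weaker erasure model, and we do not claim that order as new. Guarantees in terms of $\|M\|$ do not give \eqref{eq:headline}, because $M$ can be arbitrarily large in directions where $\Theta$ is thin. With exact gradients, the curvature analysis of the Frank--Wolfe method~\cite{Jaggi} does avoid $\|M\|$, and gives $O(RB/T)$.

Our update builds on Cutkosky's anytime online-to-batch conversion~\cite{Cutkosky}, which is related to the double averaging of~\cite{NS}, and on optimistic online learning~\cite{RS}. Cutkosky obtains $O(LR^2/T^{3/2}+\sigma R/\sqrt T)$ for $L$-smooth losses, diameter $R$ and gradient noise of variance $\sigma^2$. Without stragglers, our $RB/T^{3/2}$ bound follows from his argument once smoothness is replaced by the fact that the gradient is affine. Treating erasures as noise, however, brings back the $T^{-1/2}$ term. Our choice of query and Lemma~\ref{lem:prediction} remove it. We also use the negative curvature terms of Joulani et al.~\cite{Joulani}, and the view of delayed feedback as an inaccurate prediction~\cite{Flaspohler}.

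Randomized matrix-vector lower bounds for eigenvectors, regression and linear systems appear in~\cite{SER,BHSW,DEM,Shamir}. Instances on a Euclidean ball cannot prove our lower bound: there $\|M\|\le B/R$, so error $O(RB/T^2)$ is attainable. On other sets, knowledge of the geometry can help the algorithm. For example, Ouyang~\cite{Ouyang} and Loginov et al.~\cite{Loginov} beat the $T^{-2}$ rate for quadratics on $\ell_p$ balls with $p<2$. We use the classical tridiagonal chain~\cite{Nesterov}, a comparison of planted and unplanted Gaussian models as in~\cite{SER}, and an argument in the spirit of soft covering~\cite{Wyner}. The new ingredient is a tree-structured feasible set that is thin enough to keep the gradient small and rich enough to hide the solution. We know of no earlier determination of the optimal rate in terms of $R$ and $B$, with or without stragglers.

\paragraph{Organization.}
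Section~\ref{sec:model} fixes the model and recalls the result of~\cite{MRM}. Section~\ref{sec:scheme} gives the new scheme and its convergence analysis. Section~\ref{sec:lower} proves the lower bounds. Table~\ref{tab:notation} collects the recurring symbols.

\begin{table}[ht]
\caption{List of notation}
\label{tab:notation}
\centering\small
\begin{tabular}{|c|l|}
\hline
$k$ & Dimension of the parameter $\theta$\\ \hline
$M,\ b$ & The moments $X^TX$ and $X^Ty$\\ \hline
$N,\ K,\ d_{\min}$ & Length, dimension and minimum distance of the code\\ \hline
$q_0,\ q_D$ & Erasure probabilities before and after decoding\\ \hline
$R,\ B,\ L$ & Bounds on the initial distance, the gradient on $\Theta$, and $\|M\|$\\ \hline
$T$ & Number of communication rounds\\ \hline
$\tau,\ \eta$ & Rounds per stage and learning rate\\ \hline
\end{tabular}
\end{table}

\section{System model and background}
\label{sec:model}

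We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_\Theta$ for Euclidean projection onto $\Theta\subseteq\R^k$. With $b=X^Ty$, the gradient in \eqref{eq:problem} is $\nabla\Lc(\theta)=M\theta-b$. As in~\cite{MRM}, the master knows $\Theta$ and obtains $b$ during preprocessing.

We place the initial feasible point at the origin. This loses no generality, since translating by $\theta_0$ replaces $y$ by $y-X\theta_0$ and leaves $M$ unchanged.

\begin{assumption}[Problem class]
\label{as:problem}
The set $\Theta$ is closed and convex and contains $0$. Problem \eqref{eq:problem} has a minimizer $\theta^*$, and
\[
\|\theta^*\|\le R,\qquad \sup_{\theta\in\Theta}\|\nabla\Lc(\theta)\|\le B,\qquad \|M\|\le L.
\]
Here $R>0$, and $B,L\in(0,\infty]$ are not both infinite.
\end{assumption}

The setting of~\cite[Theorem~1]{MRM} is $L=\infty$. Convexity of $\Theta$ enters there through the non-expansiveness of $P_\Theta$.

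\paragraph{Preliminary: Moment encoding.}
Let $G\in\R^{N\times K}$ be a systematic generator matrix of a real linear code, where $K$ divides $k$. Split $M$ into consecutive groups $M_1,\dots,M_K$ of $k/K$ rows each. Worker $j\in[N]$ stores $\sum_iG_{ji}M_i$. In one \emph{round}, the master broadcasts a vector $x$, and each non-straggling worker $j$ returns $\sum_iG_{ji}M_ix$. The responses form $k/K$ codewords with a common erasure pattern. After $D$ decoding iterations in round $\ell$, the master knows the coordinates of $Mx$ outside a set $\Uc_\ell\subseteq[k]$, which is determined by the stragglers of that round. Received systematic symbols count as decoded.

\begin{assumption}[Erasures after decoding]
\label{as:erasure}
There is $q_D<1$ such that, for every round $\ell$ and coordinate $i$,
\[
\PP[\,i\in\Uc_\ell\mid\Uc_1,\dots,\Uc_{\ell-1}\,]\le q_D.
\]
\end{assumption}

\subsection{The moment encoding method of~\cite{MRM}}

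In~\cite{MRM}, workers straggle with probability $q_0$, independently across workers and rounds. The analysis takes every coordinate to remain erased with the same probability $q_D$, obtained from density evolution. This is a special case of Assumption~\ref{as:erasure}. The master runs projected gradient descent with the coordinates in $\Uc_\ell$ set to zero, and the average $\hat\theta$ of its iterates satisfies
\begin{equation}
\label{eq:old}
\E[\Lc(\hat\theta)]-\Lc(\theta^*)\le\frac{RB}{(1-q_D)\sqrt T}.
\end{equation}
At a constrained minimizer the gradient need not vanish. The noise caused by zeroing coordinates can therefore persist however close the iterates come to $\theta^*$.

\section{Optimization with extrapolated cumulative gradients}
\label{sec:scheme}

\subsection{Approximate recovery of the cumulative gradient}

Put $A_t=t(t+1)/2$. The master tracks a weighted sum of all past gradients, any coordinate of which can be read from a single successful decoding.

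\begin{scheme}[Moment encoding with extrapolation]
\label{sch:main}
The scheme runs $n$ stages of $\tau$ rounds each, with learning rate $\eta$. Set $\theta_0=\bar\theta_0=0$, and write $F_t=A_tM\bar\theta_t$, so that $F_0=0$. Stage $t=1,\dots,n$ has three steps.
\begin{itemize}
\item \textbf{Prediction.} If coordinate $i$ was not recovered in any earlier stage, set $\widehat F_{t,i}=0$. Otherwise, let $s'<s$ be the two largest elements of the set consisting of $0$ and the earlier stages in which $i$ was recovered, and set
\begin{equation}
\label{eq:secant}
\widehat F_{t,i}=F_{s,i}+\frac{A_t-A_s}{A_s-A_{s'}}\,(F_{s,i}-F_{s',i}).
\end{equation}
\item \textbf{Update.} Compute
\begin{equation}
\label{eq:update}
z_t=P_\Theta\big(\eta(A_tb-\widehat F_t)\big),\qquad
\theta_t=\frac{A_{t-1}\theta_{t-1}+tz_t}{A_t},\qquad
\bar\theta_t=\frac{A_{t-1}\bar\theta_{t-1}+t\theta_t}{A_t}.
\end{equation}
\item \textbf{Communication.} Broadcast $\bar\theta_t$ in $\tau$ consecutive rounds. Coordinate $i$ is \emph{recovered in stage $t$} if it is decoded in at least one of them. In that case the master records $F_{t,i}$.
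\end{itemize}
The output is $\theta_n$.
\end{scheme}

All points in \eqref{eq:update} lie in $\Theta$. The master keeps two records per coordinate. Beyond decoding, it needs $O(k)$ memory, $O(k)$ operations per round and one projection per stage.

Define the increments $\Delta_t=M(\theta_t-\theta_{t-1})$ and the prediction errors $\varepsilon_t=F_t-\widehat F_t$. By linearity,
\begin{equation}
\label{eq:cumulative}
F_t=\sum_{s=1}^tsM\theta_s,\qquad F_t-A_tb=\sum_{s=1}^ts\nabla\Lc(\theta_s).
\end{equation}
The next lemma controls the prediction errors by the changes in the gradient rather than by its size.

\begin{lemma}
\label{lem:prediction}
If Assumption~\ref{as:erasure} holds and $q_D^\tau\le1/16$, then
\[
\sum_{t=1}^n\E\|\varepsilon_t\|^2\le64\sum_{t=1}^nt^2\,\E\|\Delta_t\|^2.
\]
\end{lemma}

\begin{proof}
Fix a stage $t$ and a coordinate $i$. Let $\varphi_u(x)=\max\{x-A_{u-1},0\}$. Since $M\theta_s=\sum_{u\le s}\Delta_u$, equation \eqref{eq:cumulative} gives
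\[
F_s=\sum_{u=1}^t\varphi_u(A_s)\Delta_u\qquad(0\le s\le t).
\]
Let $\psi_u$ be the affine function that agrees with $\varphi_u$ at the two points $A_{s'},A_s$ used in \eqref{eq:secant}. If $i$ has not been recovered before stage $t$, let $\psi_u=0$. In both cases
\[
\varepsilon_{t,i}=\sum_{u=1}^t\big(\varphi_u(A_t)-\psi_u(A_t)\big)\Delta_{u,i}.
\]
The function $\varphi_u$ is nonnegative, nondecreasing and convex, so $0\le\psi_u(A_t)\le\varphi_u(A_t)$. If $i$ was recovered in at least two of the stages $u,\dots,t-1$, then $s'\ge u$. In that case $\varphi_u$ is affine on $[A_{s'},\infty)$, and the $u$-th term vanishes. Also,
\[
\varphi_u(A_t)=\sum_{l=0}^{t-u}(u+l)\le u\binom{t-u+2}{2}.
\]
Let $\chi_{u,i}$ be the indicator that $i$ was recovered in at most one of the stages $u,\dots,t-1$. We have shown that
\begin{equation}
\label{eq:coordinate}
|\varepsilon_{t,i}|\le\sum_{u=1}^t\binom{t-u+2}{2}\chi_{u,i}\,u|\Delta_{u,i}|.
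\end{equation}

Given the past, a stage fails to recover $i$ with probability at most $1/16$. Put $\beta_0=1$ and $\beta_j=j\,16^{1-j}$ for $j\ge1$. A union bound over the one exceptional stage shows that, given the history before stage $u$, the event $\chi_{u,i}=1$ has probability at most $\beta_{t-u}$. This history determines $\theta_{u-1}$ and $\theta_u$, and hence $\Delta_u$. Therefore
\[
\E\sum_i\chi_{u,i}\Delta_{u,i}^2\le\beta_{t-u}\,\E\|\Delta_u\|^2.
\]
Minkowski's inequality applied to \eqref{eq:coordinate} now gives
\[
(\E\|\varepsilon_t\|^2)^{1/2}\le\sum_{u=1}^t\kappa_{t-u}\,(u^2\E\|\Delta_u\|^2)^{1/2},
\qquad \kappa_j:=\binom{j+2}{2}\sqrt{\beta_j}.
\]
Direct calculation shows that $\sum_{j\le7}\kappa_j<7.95$, that $\kappa_8<0.008$, and that $\kappa_{j+1}\le\kappa_j/2$ for $j\ge8$. Hence $\sum_j\kappa_j<8$, and the lemma follows from Young's inequality $\|\kappa*x\|_2\le\|\kappa\|_1\|x\|_2$.
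\end{proof}

\subsection{Convergence analysis of Scheme~\ref{sch:main}}

The following inequality holds for every erasure pattern. It combines the arguments of~\cite{RS,Cutkosky,Joulani}, and we include the short proof.

\begin{lemma}
\label{lem:pathwise}
Under Assumption~\ref{as:problem},
\[
A_n\big(\Lc(\theta_n)-\Lc(\theta^*)\big)
\le\frac{R^2-\|z_1\|^2}{2\eta}+\frac\eta2\sum_{t=1}^n\|\varepsilon_t\|^2
-\frac12\sum_{t=1}^nA_{t-1}\ip{\Delta_t}{\theta_t-\theta_{t-1}}.
\]
\end{lemma}

\begin{proof}
Let $g_t=\nabla\Lc(\theta_t)$ and $\delta_t=\Lc(\theta_t)-\Lc(\theta^*)$. Convexity and the exact quadratic expansion give
\[
\delta_t\le\ip{g_t}{\theta_t-\theta^*},\qquad
\delta_t-\delta_{t-1}=\ip{g_t}{\theta_t-\theta_{t-1}}-\tfrac12\ip{\Delta_t}{\theta_t-\theta_{t-1}}.
\]
Add these with weights $t$ and $A_{t-1}$. Since $A_{t-1}(\theta_t-\theta_{t-1})=t(z_t-\theta_t)$, we get
\begin{equation}
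\label{eq:onestep}
A_t\delta_t-A_{t-1}\delta_{t-1}\le t\ip{g_t}{z_t-\theta^*}-\tfrac12A_{t-1}\ip{\Delta_t}{\theta_t-\theta_{t-1}}.
\end{equation}
Let $\Phi_t(z)=\ip{F_t-A_tb}{z}+\|z\|^2/(2\eta)$. The point $z_t$ minimizes the $(1/\eta)$-strongly convex function $\Phi_t-\ip{\varepsilon_t}{\cdot}$ over $\Theta$. So for all $z\in\Theta$,
\[
\Phi_t(z_t)-\Phi_t(z)\le\ip{\varepsilon_t}{z_t-z}-\frac{\|z_t-z\|^2}{2\eta}\le\frac\eta2\|\varepsilon_t\|^2.
\]
By \eqref{eq:cumulative}, $\Phi_t-\Phi_{t-1}=t\ip{g_t}{\cdot}$. With $z_{n+1}:=\theta^*$, it follows that
\begin{align*}
\sum_{t=1}^nt\ip{g_t}{z_t-\theta^*}
&=\Phi_0(\theta^*)-\Phi_0(z_1)+\sum_{t=1}^n\big(\Phi_t(z_t)-\Phi_t(z_{t+1})\big)\\
&\le\frac{R^2-\|z_1\|^2}{2\eta}+\frac\eta2\sum_{t=1}^n\|\varepsilon_t\|^2.
\end{align*}
Summing \eqref{eq:onestep} over $t$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose that Assumptions~\ref{as:problem} and~\ref{as:erasure} hold. Let $\tau$ be the least positive integer with $q_D^\tau\le1/16$. Then $\tau\le3/(1-q_D)$. For $T\ge\tau$, Scheme~\ref{sch:main} with
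\[
n=\lfloor T/\tau\rfloor,\qquad \eta=\max\Big\{\frac{R}{32B\sqrt n},\ \frac1{256L}\Big\}
\]
uses at most $T$ rounds and satisfies
\[
\E[\Lc(\theta_n)]-\Lc(\theta^*)\le\min\Big\{91\,RB\Big(\frac\tau T\Big)^{3/2},\ 1024\,LR^2\Big(\frac\tau T\Big)^2\Big\}.
\]
\end{theorem}

\begin{proof}
Put $p=1-q_D$. Since $-\ln q_D\ge p+p^2/2$ and $(3/p-1)(p+p^2/2)\ge3$, we have $q_D^{\lfloor3/p\rfloor}\le e^{-3}<1/16$. This bounds $\tau$.

By Lemma~\ref{lem:prediction}, the middle term in Lemma~\ref{lem:pathwise} has expectation at most $\E\sum_t32\eta t^2\|\Delta_t\|^2$. We treat the two values of $\eta$ in turn.

Suppose that $\eta=R/(32B\sqrt n)$. Because the gradient is affine,
\[
\Delta_t=\frac2{t+1}\big(\nabla\Lc(z_t)-\nabla\Lc(\theta_{t-1})\big).
\]
Both gradients are taken at points of $\Theta$, so $t\|\Delta_t\|\le4B$. Hence $\sum_t32\eta t^2\|\Delta_t\|^2\le512\eta B^2n=R^2/(2\eta)$. The subtracted terms in Lemma~\ref{lem:pathwise} are nonnegative and can be dropped.

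Suppose instead that $\eta=1/(256L)$. Since $M^2\preceq LM$,
\[
32\eta t^2\|\Delta_t\|^2\le\frac{t^2}{8}\ip{\Delta_t}{\theta_t-\theta_{t-1}}.
\]
For $t\ge2$ we have $t^2/8\le A_{t-1}/2$. For $t=1$ the right side is at most $L\|z_1\|^2/8\le\|z_1\|^2/(2\eta)$. So the subtracted terms in Lemma~\ref{lem:pathwise} absorb the whole sum.

In both cases,
\[
\E[\Lc(\theta_n)]-\Lc(\theta^*)\le\frac{R^2}{\eta A_n}
=\min\Big\{\frac{64RB}{\sqrt n\,(n+1)},\ \frac{512LR^2}{n(n+1)}\Big\}.
\]
Finally, $n+1\ge T/\tau$ and $n\ge T/(2\tau)$.
\end{proof}

\begin{remark}
If $q_D\le1/16$, no broadcast is repeated. If no bound on $q_D$ is known, take $\tau=1$ and $\eta=R/(32B\sqrt T)$. The same proof with $\beta_j=jq_D^{j-1}$ gives error $O(RB/T^{3/2})$, with a constant that depends only on $q_D$.
\end{remark}

\section{Matching lower bounds}
\label{sec:lower}

An \emph{$n$-query algorithm} is given $\Theta,b,R,B,L$. It adaptively chooses at most $n$ arbitrary vectors $x$, receives $Mx$ for each, and outputs a point $\hat\theta\in\Theta$. It may be randomized, and its decisions may be any measurable functions of what it has seen. Write
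\[
\Ec(s)=\min\{RB/s^{3/2},\ LR^2/s^2\}.
\]
We first prove that such algorithms have worst-case error $\Omega(\Ec(n+1))$, and then account for stragglers.

\subsection{A family of hard instances}

Let $h_0$ be a sufficiently large absolute integer constant, and set
\[
h=\max\{16(n+2),h_0\},\qquad r=h^{15},\qquad d=h^{18},\qquad J=2^{h^{14}},\qquad \rho=\sqrt{1-h^{-2}}.
\]
Asymptotic notation refers to $h\to\infty$, with absolute constants. Let $\mu=\Nc(0,I_d/d)$. By a \emph{Gaussian matrix} we mean an $r\times d$ matrix with independent rows of law $\mu$. We use two standard facts.

\begin{itemize}
\item[(F1)] Gaussian concentration~\cite[Chs.~2 and~6]{Wainwright}. For a Gaussian matrix $Z$, a fixed $u\in\R^d$ and $s>0$, each of the events
\[
\sqrt d\,\|Z\|>\sqrt d+\sqrt r+s,\qquad \sqrt d\,\|Zu\|>(\sqrt r+s)\|u\|
\]
has probability at most $e^{-s^2/2}$. For independent $\xi,\xi'\sim\mu$ and $0<s\le1$, each of the events $|\|\xi\|^2-1|>s$ and $|\ip\xi{\xi'}|>s$ has probability at most $4e^{-ds^2/8}$.
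\item[(F2)] The Vapnik--Chervonenkis inequality~\cite[Chs.~12--13]{DGL}. Call $Q\subseteq\R^d$ a \emph{quadratic region} if $Q=\{f\ge0\}$ for a polynomial $f$ of degree at most two. These sets have VC dimension at most $V=\binom{d+2}2$. Hence the empirical measure $\hat\mu$ of $J$ independent samples from $\mu$ satisfies
\[
\PP\Big[\sup_Q|\hat\mu(Q)-\mu(Q)|>s\Big]\le8(J+1)^Ve^{-Js^2/32}.
\]
\end{itemize}

Consider the complete $J$-ary tree of depth $h$. It has at most $2J^h=2^{r+1}$ nodes.

\begin{lemma}
\label{lem:tree}
The non-root nodes $\nu$ can be given labels $u_\nu\in\R^d$ with the following properties.
\begin{itemize}
\item[(i)] For all non-root nodes $\nu,\nu'$, we have $|\ip{u_\nu}{u_{\nu'}}-\mathbf 1[\nu=\nu']|\le4h^{-3/2}$. In particular, $\|u_\nu\|\le3/2$.
\item[(ii)] For every non-leaf node $\nu$, the uniform measure $\mu_\nu$ on the labels of its children satisfies $|\mu_\nu(Q)-\mu(Q)|\le J^{-1/3}$ for all quadratic regions $Q$.
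\end{itemize}
\end{lemma}

\begin{proof}
Draw the labels independently from $\mu$. By (F1) and $dh^{-3}=r$, property (i) fails with probability at most $2^{2r+4}e^{-2r}=o(1)$. By (F2), property (ii) fails with probability at most $2^{r+4}(J+1)^V\exp(-J^{1/3}/32)=o(1)$.
\end{proof}

Fix such labels; the algorithm may know all of them. Write vectors in $\R^{hd}$ as $\theta=(\theta^1,\dots,\theta^h)$, with blocks in $\R^d$. Put $c_j=1-j/(h+1)$. For a root-to-leaf path $\omega$ with labels $u_1,\dots,u_h$, let $\theta(\omega)=(c_1u_1,\dots,c_hu_h)$. The feasible set is
\[
\Theta=\operatorname{conv}\{\pm\theta(\omega):\omega\text{ is a root-to-leaf path}\}.
\]
Every $\theta\in\Theta$ has $\|\theta^j\|\le2$ for all $j$, and so $\|\theta\|\le2\sqrt h$.

To generate the data, draw a uniform path $\omega$, with labels $u_1,\dots,u_h$, and independent Gaussian matrices $Z_1,\dots,Z_h$. Let $e_1$ be the first coordinate vector of $\R^r$, and set
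\begin{equation}
\label{eq:planted}
Y_j=\rho\,e_1u_j^T+\operatorname{diag}(1/h,1,\dots,1)\,Z_j.
\end{equation}
Thus the first row of $Y_j$ is a noisy copy of $u_j$. Writing $\phi_j=Y_j\theta^j$ and $\phi_0=\phi_{h+1}=0$, define
\[
X\theta=(\phi_1-\phi_0,\ \dots,\ \phi_{h+1}-\phi_h),\qquad y=(e_1,0,\dots,0).
\]
Then
\begin{equation}
\label{eq:chain}
b=(Y_1^Te_1,0,\dots,0),\qquad (M\theta)^j=Y_j^T(2\phi_j-\phi_{j-1}-\phi_{j+1}).
\end{equation}
Two paths that have separated never meet again. This is what keeps the gradient bounded on a set of radius of order $\sqrt h$.

\begin{lemma}
\label{lem:valid}
With probability $1-o(1)$,
\[
\|M\|\le36,\qquad \sup_{\theta\in\Theta}\|\nabla\Lc(\theta)\|\le24,\qquad \min_{\theta\in\Theta}\Lc(\theta)\le1/h.
\]
\end{lemma}

\begin{proof}
Apply (F1) with $s=2\sqrt r$ and take a union bound. With probability $1-o(1)$, we have $\|Z_j\|\le3/2$ and $\|Z_ju_\nu\|\le3h^{-3/2}\|u_\nu\|$ for every $j$ and every node $\nu$ of depth $j$. On this event $\|Y_j\|\le3$, so $\|X\|\le6$ and $\|M\|\le36$. Lemma~\ref{lem:tree}(i) also gives, for $\nu$ of depth $j$,
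\begin{equation}
\label{eq:onoff}
\big\|Y_ju_\nu-\mathbf 1[\nu\in\omega]\,e_1\big\|\le10h^{-3/2}.
\end{equation}

Let $\omega'$ agree with $\omega$ exactly up to depth $l$, where $0\le l\le h$, and take $\theta=\theta(\omega')$. If each $\phi_j$ were exactly $c_j\mathbf 1[j\le l]e_1$, then $X\theta-y$ would have $l$ blocks of norm $1/(h+1)$, one block of norm $c_l$, and no other nonzero block. By \eqref{eq:onoff}, the true residual is within distance $2\sqrt h\cdot10h^{-3/2}$ of this vector. Hence
\[
\|X\theta(\omega')-y\|\le\Big(\frac l{(h+1)^2}+c_l^2\Big)^{1/2}+\frac{20}h\le2.
\]
It follows that $\|-X\theta(\omega')-y\|\le2+2\|y\|=4$. By convexity, $\|X\theta-y\|\le4$ throughout $\Theta$, so the gradient has norm at most $24$ there. Finally, taking $\omega'=\omega$ gives $\Lc(\theta(\omega))\le\frac12\big((h+1)^{-1/2}+20/h\big)^2\le1/h$.
\end{proof}

\subsection{Lower bound in the absence of stragglers}

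Each query lets the algorithm advance by one level of the tree. The next lemma shows that neither the list of labels nor dense queries allow it to skip ahead.

\begin{lemma}
\label{lem:hidden}
On the random instance above, the output of any deterministic $n$-query algorithm satisfies $|\ip{e_1}{Y_{n+2}\hat\theta^{\,n+2}}|\le4h^{-5}$ with probability $1-O(1/h)$.
\end{lemma}

\begin{proof}
Pad the queries to $x_1,\dots,x_n$, and put $x_{n+1}=\hat\theta$.

\medskip\noindent\emph{Step 1: An enlarged history.}
Start with $\Wc_0=\{0\}\subset\R^r$. For $t=1,\dots,n+1$, reveal the following in order:
\begin{itemize}
\item[(a)] the depth-$t$ node of $\omega$ and the whole matrix $Y_t$;
\item[(b)] the vectors $Y_jx_t^j$ for $j>t$, which define $\Wc_t=\Wc_{t-1}+\operatorname{span}\{Y_jx_t^j:j>t\}$;
\item[(c)] the matrices $P_tY_j$ for $j>t$, where $P_t$ is the orthogonal projection onto $\Wc_t$.
\end{itemize}
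Let $\Gc_t$ and $\Fc_t$ be the $\sigma$-fields generated by everything revealed up to (a) and (c), respectively, at time $t$.

The process is well defined because $x_t$ is $\Gc_t$-measurable. Indeed, $\Gc_1$ determines $b$ by \eqref{eq:chain}. Inductively, $\Fc_t$ determines all the vectors $\phi_j=Y_jx_t^j$. For $j\le t+1$, the matrix $Y_j$ is known in $\Gc_{t+1}$. For $j\ge t+2$, the vector $2\phi_j-\phi_{j-1}-\phi_{j+1}$ lies in $\Wc_t$, on which $Y_j^T$ is known. Thus $\Gc_{t+1}$ determines $Mx_t$, and hence $x_{t+1}$.

Let $\Pi_{t,j}$ be the orthogonal projection onto $\operatorname{span}\{x_1^j,\dots,x_t^j\}$. Then $\operatorname{rank}\Pi_{t,j}\le h$, $\dim\Wc_t\le h^2$, and $(I-P_t)Y_j\Pi_{t,j}=0$ for $j>t$. Define the $\Fc_t$-measurable event
\[
\Ac_t=\big\{\|P_te_1\|\le th^{-6}\ \text{ and }\ \|Y_j^TP_te_1\|\le2th^{-6}\text{ for all }j>t\big\}.
\]
The event $\Ac_0$ always holds. We shall show that $\PP[\Ac_{n+1}]\ge1-O(1/h)$.

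\medskip\noindent\emph{Step 2: The unplanted law.}
Let $\PP$ be the law of $(\omega,Y_1,\dots,Y_h)$ given by \eqref{eq:planted}. Let $\QQ$ be the law under which $\omega$ is uniform and the $Y_j$ are Gaussian matrices, all independent. Run the same revealing process under both laws.

Each observation of a matrix in Step~1 is a linear measurement determined by earlier observations. Orthogonal components of an isotropic Gaussian vector are independent. By induction over the observations, the conditional law under $\QQ$ of the matrices with $j>t$ is therefore
\begin{equation}
\label{eq:conditional}
Y_j=P_sY_j+(I-P_s)Z_j'(I-\Pi_{s,j}),
\end{equation}
where $s=t-1$ when we condition on $\Gc_t$, and $s=t$ when we condition on $\Fc_t$. The first term is known, and the $Z_j'$ are independent Gaussian matrices. The part of $\omega$ below depth $t$ is conditionally uniform and independent of them.

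Condition on $\Gc_t$. The matrix $P_t-P_{t-1}$ is the projection onto the span of the at most $h$ vectors $(I-P_{t-1})Z_j'(I-\Pi_{t-1,j})x_t^j$, $j>t$. The law of this span is invariant under orthogonal maps of $\Wc_{t-1}^\perp$, so
\[
\E_\QQ\big[\|(P_t-P_{t-1})e_1\|^2\mid\Gc_t\big]\le\frac h{r-h^2}.
\]
By Markov's inequality and (F1), with conditional probability $1-O(h^{-2})$ we have $\|(P_t-P_{t-1})e_1\|\le h^{-6}$ and $\|Z_j'\|\le2$ for all $j>t$. In that case,
\[
\|Y_j^T(P_t-P_{t-1})e_1\|=\|(I-\Pi_{t-1,j})(Z_j')^T(P_t-P_{t-1})e_1\|\le2h^{-6}.
\]
Consequently,
\begin{equation}
\label{eq:nullstep}
\QQ[\Ac_t\mid\Gc_t]\ge1-O(h^{-2})\qquad\text{on }\Ac_{t-1}.
\end{equation}

\medskip\noindent\emph{Step 3: The likelihood ratio.}
Let $\lambda(v,u)$ be the density at $v$ of $\Nc(\rho u,h^{-2}I/d)$ with respect to $\mu$. Then
\[
\frac{d\PP}{d\QQ}=\prod_{j=1}^h\lambda(Y_j^Te_1,u_j).
\]
For independent $\xi,\xi'\sim\mu$, the Gaussian pair $(\xi,\rho\xi+\xi'/h)$ is exchangeable. Hence $\lambda(v,u)=\lambda(u,v)$.

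Take conditional expectations under $\QQ$ and use \eqref{eq:conditional}. The likelihood ratio restricted to $\Gc_t$ (for $s=t-1$) or to $\Fc_t$ (for $s=t$) is
\begin{equation}
\label{eq:ratio}
S_{t,s}\prod_{j\le t}\lambda(Y_j^Te_1,u_j),
\qquad S_{t,s}:=\E_{\mathrm{path}}\prod_{j>t}\Lambda_{s,j}(u_j).
\end{equation}
Here $\E_{\mathrm{path}}$ averages uniformly over the continuations of $\omega$ below depth $t$, and $\Lambda_{s,j}(u)$ is the average of $\lambda(u,Y_j^Te_1)$ over \eqref{eq:conditional}. The functions $\Lambda_{s,j}$ do not depend on the continuation. We claim that
\begin{equation}
\label{eq:claim}
S_{t,s}=1+O(h^{-2})\qquad\text{on }\Ac_s,\quad s\in\{t-1,t\}.
\end{equation}

Fix $j>t$. Write $\Lambda=\Lambda_{s,j}$, $\Pi=\Pi_{s,j}$, $a=\|P_se_1\|$ and $v=Y_j^TP_se_1$. On $\Ac_s$ we have $a\le h^{-5}$ and $\|v\|\le2h^{-5}$. Under \eqref{eq:conditional}, the vector $Y_j^Te_1$ has law $\Nc(v,(1-a^2)(I-\Pi)/d)$. So $\Lambda$ is the density with respect to $\mu$ of
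\[
\Nc(\rho v,\Sigma/d),\qquad \Sigma=h^{-2}\Pi+(1-\rho^2a^2)(I-\Pi)\preceq I.
\]
For $\|u\|\le2$, this gives
\begin{align*}
\ln\Lambda(u)&\le-\tfrac12\ln\det\Sigma+\tfrac d2\big(\|u\|^2-\|u-\rho v\|^2\big)\\
&\le h\ln h+da^2+2d\|v\|\ \le\ 5h^{13}.
\end{align*}
Put $H=\exp(5h^{13})$. By (F1), the law $\Nc(\rho v,\Sigma/d)$ gives mass at least $1-4e^{-d/8}$ to the ball of radius $2$. Therefore
\[
1-4e^{-d/8}\le\int\min\{\Lambda,H\}\,d\mu\le1.
\]
All labels lie in this ball, and every set $\{\Lambda\ge z\}$ with $z>0$ is a quadratic region. So for every non-leaf node $\nu$, Lemma~\ref{lem:tree}(ii) yields
\[
\Big|\int\Lambda\,d\mu_\nu-\int\min\{\Lambda,H\}\,d\mu\Big|
\le\int_0^H\big|\mu_\nu(\Lambda\ge z)-\mu(\Lambda\ge z)\big|\,dz\le HJ^{-1/3}.
\]
The function $\Lambda$ may depend on the labels through the queries. This is harmless, because Lemma~\ref{lem:tree}(ii) holds for all quadratic regions at once.

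Since $\ln J=h^{14}\ln2$, we conclude that $|\int\Lambda_{s,j}\,d\mu_\nu-1|\le h^{-3}$ for all $j>t$ and all non-leaf $\nu$. Evaluate $\E_{\mathrm{path}}$ one level at a time, starting from the leaves. This gives $(1-h^{-3})^h\le S_{t,s}\le(1+h^{-3})^h$, which proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: Return to the planted law.}
The product over $j\le t$ in \eqref{eq:ratio} is the same for $\Gc_t$ and $\Fc_t$. Bayes' formula, \eqref{eq:nullstep} and \eqref{eq:claim} thus give, on $\Ac_{t-1}$,
\[
\PP[\Ac_t\mid\Gc_t]=\frac{\E_\QQ[\mathbf 1_{\Ac_t}S_{t,t}\mid\Gc_t]}{S_{t,t-1}}\ge1-O(h^{-2}).
\]
Summing the failure probabilities over $t\le n+1\le h$ shows that $\PP[\Ac_{n+1}]\ge1-O(1/h)$. Finally, $Y_{n+2}\hat\theta^{\,n+2}\in\Wc_{n+1}$ and $\|\hat\theta^{\,n+2}\|\le2$. So on $\Ac_{n+1}$,
\[
|\ip{e_1}{Y_{n+2}\hat\theta^{\,n+2}}|=|\ip{Y_{n+2}^TP_{n+1}e_1}{\hat\theta^{\,n+2}}|\le4h^{-5}.\qedhere
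\]
\end{proof}

\begin{theorem}
\label{thm:matvec}
There are absolute constants $c,C>0$ with the following property. For every $n\ge0$ and all $R,B,L$ as in Assumption~\ref{as:problem}, there are a dimension $k_0\le C(n+1)^{19}$ and a centrally symmetric polytope $\Theta\subset\R^{k_0}$ such that every randomized $n$-query algorithm has
\[
\PP\big[\Lc(\hat\theta)-\Lc(\theta^*)\ge c\,\Ec(n+1)\big]\ge3/4
\]
on some data $(X,y)$ satisfying Assumption~\ref{as:problem}.
\end{theorem}

\begin{proof}
First consider the construction above, in dimension $k_0=hd=h^{19}$, with $(R,B,L)=(2\sqrt h,24,36)$. If necessary, extend the algorithm measurably to inputs outside the class, keeping its output feasible. Fix its random seed. Put $\zeta_0=1$ and $\zeta_j=\ip{e_1}{Y_j\hat\theta^j}$. On the event of Lemma~\ref{lem:hidden} we have $|\zeta_{n+2}|\le1/2$, so the Cauchy--Schwarz inequality gives
\[
\Lc(\hat\theta)\ge\frac12\sum_{j=1}^{n+2}(\zeta_j-\zeta_{j-1})^2\ge\frac1{8(n+2)}\ge\frac2h.
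\]
Combine this with Lemma~\ref{lem:valid}. For $h_0$ large, with probability at least $3/4$ the instance belongs to the class and the error is at least $1/h$. This holds for every seed. By Fubini's theorem, some instance in the class gives error at least $1/h$ with probability at least $3/4$ over the seed.

For general $R,B,L$, replace $(\Theta,X,y)$ by $(\alpha\Theta,\gamma X/\alpha,\gamma y)$, where
\[
\alpha=\frac R{2\sqrt h},\qquad \gamma^2=\min\Big\{\frac{B\alpha}{24},\ \frac{L\alpha^2}{36}\Big\}.
\]
Distances scale by $\alpha$, losses by $\gamma^2$, gradients by $\gamma^2/\alpha$, and $M$ by $\gamma^2/\alpha^2$. So Assumption~\ref{as:problem} holds, and the error is at least
\[
\frac{\gamma^2}h=\min\Big\{\frac{RB}{48h^{3/2}},\ \frac{LR^2}{144h^2}\Big\}.
\]
Since $h=O(n+1)$, the theorem follows.
\end{proof}

One product with $M$ determines all the responses in a round. Theorem~\ref{thm:matvec} therefore shows that no code, decoder or update rule improves the exponent $3/2$. This includes codes whose length grows with $k$.

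\subsection{Lower bound in the presence of stragglers}

\begin{theorem}
\label{thm:lower}
Fix an $(N,K)$ code with minimum distance $d_{\min}$ and a decoder as in Section~\ref{sec:model}. Let workers straggle with probability $q_0<1$, independently across workers and rounds. Let $q_D$ be the largest probability that one of the $K$ message positions remains erased. Consider randomized masters that use $T$ rounds and see the identities of the stragglers. Their worst-case expected error, over instances satisfying Assumption~\ref{as:problem} in dimension $O(K(T+1)^{19})$, is at least
\begin{itemize}
\item[(a)] $c'\,\Ec\big(1+(1-q_D)T\big)$ if the master sees the decoded coordinates;
\item[(b)] $c'\,\Ec\big(1+(1-q_0^{d_{\min}})T\big)$ if the master sees all received messages.
\end{itemize}
Here $c'>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Choose a unit vector $a\in\R^K$ as follows. For (a), let $a$ be the coordinate vector of a position that attains $q_D$, and call a round \emph{useful} if this position is decoded. For (b), let $Ga$ be a codeword of weight $d_{\min}$, and call a round useful if some worker in its support responds. A round is useful with probability $p=1-q_D$ in case (a), and $p=1-q_0^{d_{\min}}$ in case (b).

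Take $n=\lceil4pT\rceil$, and let $\Theta'\subset\R^{k_0}$ be the polytope of Theorem~\ref{thm:matvec}. Embed an instance $(\Theta',X',y')$, with moments $M',b'$, in $\R^K\otimes\R^{k_0}$ by
\[
\Theta=a\otimes\Theta',\qquad X=a^T\otimes X',\qquad y=y'.
\]
This preserves the loss values and Assumption~\ref{as:problem}, and $b=a\otimes b'$. For a broadcast $x$, put $x'=(a^T\otimes I)x$. Then $Mx=a\otimes M'x'$, and the message of worker $j$ is $(Ga)_jM'x'$.

So the master sees only zeros in a round that is not useful, and a useful round can be simulated with one product with $M'$. Define an $n$-query algorithm that samples the stragglers itself, simulates the master, and outputs $0$ if more than $n$ rounds are useful. By Markov's inequality, this exception has probability at most $1/4$. By Theorem~\ref{thm:matvec}, on some instance the master's error is at least $c\,\Ec(n+1)$ with probability at least $3/4-1/4=1/2$. The error is always nonnegative and $n+1\le4(1+pT)$, so we may take $c'=c/32$.
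\end{proof}

\begin{remark}
For $(1-q_D)T\ge3$, part (a) matches Theorem~\ref{thm:upper} up to an absolute constant, jointly in $R,B,L,T$ and $q_D$. Part (b) does so whenever $q_D\le1/2$. In general $1-q_0^{d_{\min}}\le d_{\min}(1-q_0)\le d_{\min}(1-q_D)$. Hence, for $L=\infty$, bypassing the decoder can improve \eqref{eq:headline} by at most a factor $O(d_{\min}^{3/2})$.
\end{remark}

\paragraph{Conclusion and future directions.}
Under the hypotheses that give \eqref{eq:old}, the optimal rate for a master that uses the decoded coordinates is $RB/((1-q_D)T)^{3/2}$, and it is attained without any change at the workers. Our results are theoretical, and we have not optimized the constants or the dimension exponent $19$. We leave open the exact dependence on the code when $q_D$ is close to $1$ and the master may use undecoded messages. Our arguments also do not cover nonconvex constraints, such as exact sparsity.

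\end{document}
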